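# The cost of ties in Ordered Weighted ℓ₁-norms: how much can smoothing gain?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ordered weighted ℓ₁ (OWL) norms give equal magnitudes to the coefficients that they group. Smoothed OWL (SOWL) norms were designed to remove the bias caused by these ties. We ask how much mean squared error their removal can save in Gaussian denoising, when both families are optimally tuned. In units of the noise variance, the largest saving over all signals in $\mathbb R^d$ is $(\frac12+o(1))\log\log d$, summed over all $d$ coordinates. The upper bound is non-asymptotic and assumes nothing about the signal. It rests on an exact comparison: at each signal, every symmetric convex submodular penalty is matched or improved, in all coordinates at once, by a separable convex penalty. Submodularity is essential, since other symmetric convex penalties can beat every OWL and SOWL norm by a multiple of $d^{1/5}$.

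## 1 Introduction

Consider the proximal denoising problem

$$z=\theta+\varepsilon,\quad \varepsilon\sim\mathcal N(0,I_d),\qquad \hat w=\operatorname{prox}_\Omega(z)=\operatorname*{argmin}_{w\in\mathbb R^d}\ \tfrac12\|w-z\|^2+\Omega(w), \tag{1}$$

with risk $\beta_\Omega(\theta)=E\|\hat w-\theta\|^2$. Other noise levels and regression with an orthogonal design reduce to (1).

When $\Omega$ is an OWL norm, $|\hat w|$ is constant on groups of coordinates. Sankaran, Bach and Bhattacharyya [1] regarded this as a source of avoidable bias, and proposed SOWL, which lets coefficients vary inside a group. Their denoising experiments, with weights from two parametric families, favour SOWL at larger noise levels on a signal that is not piecewise constant. This leaves open how much error is due to the ties themselves, in the sense that no choice of OWL weights removes it.

Let $\beta^*_{\mathcal O}(\theta)$, $\beta^*_{\mathcal S}(\theta)$ and $\beta^*_{\rm sep}(\theta)$ be the infima of the risk over OWL norms, SOWL norms and separable penalties. The penalty may depend on $\theta$, but not on the noise. Our main result is

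$$\sup_{\theta\in\mathbb R^d}\big[\beta^*_{\mathcal O}(\theta)-\beta^*_{\mathcal S}(\theta)\big]=\big(\tfrac12+o(1)\big)\log\log d. \tag{2}$$

The contributions are as follows.

1. We show that every symmetric submodular penalty is dominated, coordinate by coordinate, by a separable one (Theorem 3.3). In particular $\beta^*_{\rm sep}\le\min(\beta^*_{\mathcal O},\beta^*_{\mathcal S})$, with no remainder.
2. We construct OWL weights with risk at most $\beta^*_{\rm sep}+\frac12\log\log d+C$ (Theorem 4.4).
3. We prove that SOWL attains this advantage, including the constant $\frac12$ (Theorem 4.5).
4. We show that smoothing can lose about $d/2$ (Proposition 5.1), and that the gap becomes polynomial without submodularity (Theorem 5.2).

**Notations.** A *penalty* is a proper closed convex function. It is *symmetric* if it is invariant under permutations and sign changes, and *separable* if it equals $\sum_i h(w_i)$ for one even function $h$. Its *residual* is $r(z)=z-\operatorname{prox}_\Omega(z)$. We write $U_i=|z_i|$, and $Z_1\ge\dots\ge Z_d$ for the sorted $U_i$, with $Z_0=\infty$ and $Z_{d+1}=0$. The cone $\{c_1\ge\dots\ge c_d\ge0\}$ is $\mathcal C$. The standard normal density and tail are $\phi$ and $\bar\Phi$. The letter $C$ denotes positive absolute constants, which may change between occurrences.

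## 2 Related Work: OWL, SOWL, and separable rules

For $c\in\mathcal C$, the OWL penalty [2, 3, 4] and the SOWL penalty [1, 5] are

$$\Omega_{\mathcal O}(w)=\sum_i c_i|w|_{(i)},\qquad \Omega_{\mathcal S}(w)=\frac12\inf_{\eta\in(0,\infty)^d}\Big(\sum_i\frac{w_i^2}{\eta_i}+\Omega_{\mathcal O}(\eta)\Big),$$

where $|w|_{(i)}$ is the $i$-th largest magnitude. The regularization parameter is absorbed into $c$. Risks are continuous in $c$, so requiring $c_1>\dots>c_d>0$ changes neither infimum.

We use two standard facts. In sorted absolute coordinates, the OWL estimate is the projection $\Pi_{\mathcal C}(Z-c)$ [3, 4]. Residuals of penalties are exactly the 1-Lipschitz gradients of convex functions [6]. Thus separable penalties correspond to residuals $\operatorname{sign}(z_i)f(U_i)$ with $f$ in

$$\mathcal F=\{f:[0,\infty)\to\mathbb R\ \text{ nondecreasing, 1-Lipschitz, } f(0)=0\}.$$

**Approximate separability.** The closest results are those of Hu and Lu [7] and Celentano [8]. The former show that, when empirical distributions converge, OWL is asymptotically separable and can imitate any member of $\mathcal F$. The latter proves approximate separability for all symmetric penalties, with SOWL as the leading example, and equality of the optimal symmetric and separable risks to first order. Together these give $\beta^*_{\mathcal O}\le\beta^*_{\mathcal S}+o(d)$ in that regime. The finite-sample bound [8, Theorem 2] controls the squared distance to a separable rule at scale $d^{2/3}$, up to logarithms, with constants depending on $\|\theta\|^2/d$. Theorem 5.2 shows that no argument valid for all symmetric penalties can yield the upper bound in (2).

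**Compound decisions.** The gap between the best permutation-invariant rule and the best coordinatewise rule is $O(1)$ for bounded means [9]. Liang and Han [10] bound it by $O(\log^2d)$ for sub-Gaussian means, and by a power of $d$ for heavier tails. Those oracles need not be proximal operators.

**Tools.** Lemma 4.1 adapts the concave-majorant score projection of Feng, Kao, Xu and Samworth [11]. The lattice arguments in Section 3 are due to Topkis [12]. Averaging a score over quantile bins, which is how we choose OWL weights, is a classical device in rank tests [13].

## 3 Submodular and separable penalties: An exact comparison

**Definition 3.1.** A symmetric penalty is *submodular* if $\Omega(w\vee w')+\Omega(w\wedge w')\le\Omega(w)+\Omega(w')$ for all $w,w'\in\mathbb R^d_+$, where $\vee$ and $\wedge$ act coordinatewise.

### 3.1 Examples

**Proposition 3.2.** *Separable penalties, OWL norms, SOWL norms, and sums of these are submodular.*

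*Proof.* Separable penalties give equality, and sums preserve the inequality. On $\mathbb R_+^d$ we have $\Omega_{\mathcal O}(\eta)=\int_0^\infty F(\{i:\eta_i>t\})dt$, where $F(A)=c_1+\dots+c_{|A|}$ is a submodular set function. This settles OWL.

The mixed derivative of $w_i^2/\eta_i$ is nonpositive, so the objective defining $\Omega_{\mathcal S}$ is jointly submodular in $(w,\eta)$. Apply this to $(w,\eta)$ and $(w',\eta')$, then take infima over $\eta$ and $\eta'$. □

### 3.2 Domination by a separable penalty

The density of $U_i$ on $[0,\infty)$ is $p_i(x)=\phi(x-\theta_i)+\phi(x+\theta_i)$. Define

$$q_i(x)=\mathbb P(U_i>x),\qquad s_i(x)=-\frac{p_i'(x)}{p_i(x)}=x-\theta_i\tanh(\theta_ix),$$

$$p=\sum_ip_i,\qquad N=\sum_iq_i,\qquad S=-p'/p.$$

We have $s_i'\le1$ and $S'\le1$, because $p_ie^{x^2/2}$ and $pe^{x^2/2}$ are log-convex. Also $s_i(U_i)=E[\operatorname{sign}(z_i)\varepsilon_i\mid U]$. Hence any rule $\hat w_i=z_i-\operatorname{sign}(z_i)r_i(U)$, and in particular any symmetric proximal operator, satisfies

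$$E(\hat w_i-\theta_i)^2=1-Es_i(U_i)^2+E\big(r_i(U)-s_i(U_i)\big)^2. \tag{3}$$

When $r_i(U)=f(U_i)$ for one function $f$, the total risk is

$$\beta(f)=d+\int_0^\infty(f^2-2fS)p=\beta(S)+\int_0^\infty(f-S)^2p. \tag{4}$$

**Theorem 3.3.** *Let $\Omega$ be a symmetric submodular penalty, let $\theta\in\mathbb R^d$, and let $\hat w=\operatorname{prox}_\Omega(z)$.*

1. *There is a separable penalty whose estimate $\tilde w$ satisfies, for every $i$,*
$$E(\tilde w_i-\theta_i)^2+E(\tilde w_i-\hat w_i)^2\le E(\hat w_i-\theta_i)^2.$$
2. $\beta_\Omega(\theta)\ge\beta(S)+\sum_iE\big(r_i(U)-S(U_i)\big)^2$.

*Proof.* We first show that the proximal operator preserves order on $\mathbb R^d_+$. Let $0\le v\le v'$ have images $w,w'$, which are nonnegative by symmetry. Replacing $(w,w')$ by $(w\wedge w',w\vee w')$ does not increase the sum of the two proximal objectives. Uniqueness of minimizers gives $w\le w'$.

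Write $r_i(U)=R(U_i;U_{-i})$. The function $R(x;v)$ is therefore nonincreasing in each entry of $v$. It is also symmetric in $v$ and belongs to $\mathcal F$ as a function of $x$. Put $f_i(x)=ER(x;U_{-i})$, so that $f_i\in\mathcal F$.

If $|\theta_i|\le|\theta_j|$, then $U_j$ is stochastically larger than $U_i$, and $U_{-i}$ contains $U_j$ where $U_{-j}$ contains $U_i$. Consequently

$$|\theta_i|\le|\theta_j|\quad\Longrightarrow\quad f_i\le f_j\ \text{ and }\ s_i\ge s_j. \tag{5}$$

Each $s_j$ is convex on $[0,\infty)$, vanishes at zero and has slope at most one. So $s_j^+=\max(s_j,0)\in\mathcal F$, and

$$f=\max_j\min(f_j,s_j^+)\in\mathcal F.$$

By (5), $\min(f_i,s_i^+)\le f\le\max(f_i,s_i^+)$ for every $i$. Since $f_i\ge0$, the function $f$ lies between $f_i$ and $s_i$. Thus $(f_i-s_i)^2\ge(f_i-f)^2+(f-s_i)^2$. Integrate against $p_i$ and add $E(r_i-f_i(U_i))^2$ to both sides. As $f_i(U_i)=E[r_i\mid U_i]$, this gives

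$$E(r_i-s_i(U_i))^2\ge E(r_i-f(U_i))^2+E(f(U_i)-s_i(U_i))^2.$$

Part 1 follows from (3).

In part 2, the left side minus the right side equals $2\int\sum_ip_i(S-s_i)f_i$. The integrand is $p^{-1}\sum_{i<j}p_ip_j(s_j-s_i)(f_i-f_j)$, which is nonnegative by (5). □

**Discussion.** Under a submodular penalty, a coordinate is shrunk less when the others are large. The coordinate with the largest mean sees the smallest companions, so at a given observed value it is shrunk the most on average. This is the opposite of what is needed, which is why one common shrinkage function improves every coordinate. That function depends on $\theta$, so the theorem is consistent with the use of sorted penalties to adapt to an unknown signal.

## 4 The cost of ties - Upper and Lower Bounds

### 4.1 The best separable penalty

Define $J$ on $[0,d]$ by $J(N(x))=p(x)$ and $J(0)=0$. Then $J'(N(x))=S(x)$. Let $\hat J$ be the least nondecreasing concave majorant of $J$, and put

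$$f^*(x)=\hat J'(N(x)),\qquad \mathcal T=\{t>0:\hat J(N(t))=p(t)\}.$$

**Lemma 4.1.** *The function $f^*$ belongs to $\mathcal F$, equals $S$ on $\mathcal T$, and is locally constant on $(0,\infty)\setminus\mathcal T$. Moreover,*

$$\beta^*_{\rm sep}=\beta(f^*)=d-\int (f^*)^2p,\qquad \int (f^*)^2p=\int (f^*)'p.$$

*Proof.* The majorant is continuous, vanishes at zero, and is affine on each interval where it exceeds $J$. At an interior contact point it touches the smooth function $J$ from above, so it is differentiable there with derivative $J'$. Hence $f^*$ is continuous and nondecreasing, and behaves as stated on and off $\mathcal T$.

Either $\hat J$ is constant near $d$, or it touches $J$ at $d$, where $J'(d)=S(0)=0$. In both cases $f^*(0+)=0$. The increment of $f^*$ over a compact subinterval of $(0,\infty)$ is either zero or the increment of $S$ between the first and last contact points in it. So $f^*$ is 1-Lipschitz.

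For $f\in\mathcal F$, integration by parts gives

$$\int fSp=\int f'p\le\int f'\,\hat J(N)=\int ff^*p,$$

with equality for $f=f^*$. Now apply (4). □

### 4.2 Choosing the OWL weights

For $0\le k\le d$, let $Y_{i,k}=Z_{k+1}$ if $U_i$ is among the $k$ largest observations, and $Y_{i,k}=Z_k$ otherwise. This is the $k$-th largest entry of $U_{-i}$, so it is independent of $U_i$. Put

$$\pi(k)=\sum_iEp_i(Y_{i,k})\ge0,$$

and extend $\pi$ to $[0,d]$ by linear interpolation.

**Lemma 4.2.** *The OWL norm with weights $c$ has risk at most $d+\|c\|^2-2\sum_kc_k\big(\pi(k)-\pi(k-1)\big)$.*

*Proof.* Apply to $\theta$ and $\varepsilon$ the signed permutation that takes $z$ to $Z$, and call the results $\tilde\theta$ and $\tilde\varepsilon$. Then

$$\mu:=E[\tilde\theta\mid Z]=\nabla_Z\log\sum_g e^{\langle g\theta,Z\rangle},$$

where $g$ ranges over signed permutations. The gradient of a symmetric convex function maps $\mathcal C$ into $\mathcal C$. Hence $\|\Pi_{\mathcal C}(Z-c)-\mu\|\le\|Z-c-\mu\|$. Conditioning on $Z$ shows that the risk is at most $E\|Z-c-\tilde\theta\|^2=E\|\tilde\varepsilon-c\|^2$. Finally,

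$$E\sum_{j\le k}\tilde\varepsilon_j=\sum_iE\big[s_i(U_i)1\{U_i>Y_{i,k}\}\big]=\pi(k).\qquad\square$$

Thus $\pi(k)$ is the expected signed noise in the top $k$ observations, while $p(t)$ is the expected signed noise above the threshold $t$. The main estimate compares the two.

**Proposition 4.3.** *Let $t\in\mathcal T$, $\lambda=f^*(t)$, $u=N(t)$ and $P=p(t)$. If $\lambda\le1$, then $P-\pi(u)\le C$. If $\lambda>1$, then*

$$P-\pi(u)\le\frac{1\{u\ge1\}}{2\lambda}+\frac{C}{\lambda^2}+\frac{CP}{(1+u)^{3/2}}.$$

*Proof.* See Supplement A. □

**Theorem 4.4.** *For $d\ge3$ and any $\theta\in\mathbb R^d$, the OWL norm with weights $c_k=\hat J(k)-\hat J(k-1)$ has risk at most*

$$\beta^*_{\rm sep}(\theta)+\tfrac12\log\log d+C.$$

*Hence its risk exceeds that of any symmetric submodular penalty, including any SOWL norm, by at most $\frac12\log\log d+C$.*

*Proof.* Jensen's inequality gives $\|c\|^2\le\int (f^*)^2p$. Integration by parts gives

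$$\sum_kc_k(\pi(k)-\pi(k-1))=\int_0^d\hat J'\pi'=\int_0^\infty (f^*)'(t)\,\pi(N(t))\,dt.$$

By Lemmas 4.1 and 4.2, the excess over $\beta^*_{\rm sep}$ is at most

$$2\int_{\mathcal T}\big(p(t)-\pi(N(t))\big)(f^*)'(t)\,dt. \tag{6}$$

Let $\ell=\sqrt{2\log d}$. In the notation of Proposition 4.3, concavity of $\hat J$ gives

$$\lambda u\le P=\sum_iE\big[\operatorname{sign}(z_i)\varepsilon_i1\{U_i>t\}\big]\le\ell u+d\,E(|\varepsilon_1|-\ell)^+\le\ell u+1.$$

So $\lambda\le\ell+1$ whenever $u\ge1$. Insert Proposition 4.3 into (6). Substitute $\lambda=f^*(t)$ in all terms but the last, where we use $(f^*)'\le1$ and substitute $u=N(t)$. This bounds (6) by

$$C+\int_1^{\ell+1}\frac{d\lambda}\lambda+C\int_1^\infty\frac{d\lambda}{\lambda^2}+C\int_0^\infty\frac{du}{(1+u)^{3/2}}\le\tfrac12\log\log d+C.$$

The last claim follows from Theorem 3.3. □

### 4.3 Sharpness

**Theorem 4.5.** *Fix $a\in(0,1)$ and draw the $\theta_i$ independently from $\mathcal N(0,(1-a)/a)$. As $d\to\infty$,*

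$$E\big[\beta^*_{\mathcal O}(\theta)-\beta^*_{\mathcal S}(\theta)\big]\ge\big(\tfrac a2-o(1)\big)\log\log d.$$

*Proof.* See Supplement B. □

Since $a$ may be arbitrarily close to one, Theorems 4.4 and 4.5 prove (2). They also prove (2) with $\beta^*_{\rm sep}$ in place of $\beta^*_{\mathcal S}$.

**Discussion.** For this prior, the ideal shrinkage at rank $k$ is $aZ_k$. For $1\ll k\ll d$, its variance is about $a/(2k\log(d/k))$. OWL cannot follow this fluctuation, because its total shrinkage over complete nonzero groups is a sum of fixed weights. Summing these variances gives $\frac a2\log\log d$.

## 5 Limits of the comparison

### 5.1 The cost of smoothing

**Proposition 5.1.** *For $d\ge3$, $\ \sup_\theta[\beta^*_{\mathcal S}(\theta)-\beta^*_{\mathcal O}(\theta)]\ge\frac d2-\frac12\log\log d-C$.*

*Proof.* Take $\theta=M1_d$. The rule $f(x)=(x-M)^+$ has risk at most $d/2$, so Theorem 4.4 bounds $\beta^*_{\mathcal O}$.

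For $c\ne0$, the SOWL residual is $r_i=z_i/(1+\eta_i)$, where $\eta\ge0$ minimizes $\sum_iz_i^2/(1+\eta_i)+\Omega_{\mathcal O}(\eta)$. If $z_i>z_j>0$, an exchange argument gives $\eta_i\ge\eta_j$. Also $r_i\ge r_j$, since $r$ is the gradient of a symmetric convex function. Thus $r_j\le r_i\le r_jz_i/z_j$. For fixed $\varepsilon$, the angle between $r$ and $1_d$ therefore tends to zero as $M\to\infty$, uniformly in $c$. The loss is $\|\varepsilon-r\|^2$, so Fatou's lemma gives $\liminf_M\beta^*_{\mathcal S}\ge d-1$. □

### 5.2 Penalties that are not submodular

**Theorem 5.2.** *For all large $d$, there are $\theta\in\mathbb R^d$ and a symmetric penalty $\Omega$ with*

$$\beta_\Omega(\theta)\le\beta^*_{\rm sep}(\theta)-d^{1/5}/C.$$

*By Theorem 3.3, $\Omega$ beats every OWL and SOWL norm by at least the same amount.*

*Proof.* See Supplement C. □

## 6 Conclusions

Under optimal tuning, the ties of OWL cost at most $\frac12\log\log d+C$ in total denoising risk, relative to SOWL or any other symmetric submodular penalty. The leading constant is sharp. Any larger advantage of SOWL in this model must come from the choice of OWL weights. These results concern orthogonal designs and weights chosen with knowledge of the signal. They do not address data-driven tuning or the identification of groups under correlated designs.

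## References

[1] R. Sankaran, F. Bach, and C. Bhattacharyya. Identifying groups of strongly correlated variables through smoothed ordered weighted ℓ₁-norms. *AISTATS*, 2017.

[2] H. D. Bondell and B. J. Reich. Simultaneous regression shrinkage, variable selection, and supervised clustering of predictors with OSCAR. *Biometrics*, 64, 2008.

[3] M. Bogdan, E. van den Berg, C. Sabatti, W. Su, and E. J. Candès. SLOPE: Adaptive variable selection via convex optimization. *Annals of Applied Statistics*, 9, 2015.

[4] X. Zeng and M. Figueiredo. The ordered weighted ℓ₁ norm: Atomic formulation, projections, and algorithms. arXiv:1409.4271.

[5] G. Obozinski and F. Bach. Convex relaxation for combinatorial penalties. arXiv:1205.1240.

[6] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bulletin de la SMF*, 93, 1965.

[7] H. Hu and Y. M. Lu. SLOPE for sparse linear regression: Asymptotics and optimal regularization. arXiv:1903.11582.

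[8] M. Celentano. Approximate separability of symmetrically penalized least squares in high dimensions: Characterization and consequences. arXiv:1906.10319, June 2019.

[9] E. Greenshtein and Y. Ritov. Asymptotic efficiency of simple decisions for the compound decision problem. arXiv:0802.1319.

[10] Y. Liang and Y. Han. Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584, 2026 version.

[11] O. Y. Feng, Y.-C. Kao, M. Xu, and R. J. Samworth. Optimal convex M-estimation via score matching. arXiv:2403.16688.

[12] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26, 1978.

[13] J. Hájek and Z. Šidák. *Theory of Rank Tests*. Academic Press, 1967.

[14] W. Hoeffding. On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics*, 27, 1956.

[15] S. I. Resnick. *Heavy-Tail Phenomena*. Springer, 2007.

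## Supplementary material

### A Proof of Proposition 4.3

The tangent to $\hat J$ at $u$ majorizes $J$, so

$$p(x)\le P+\lambda(N(x)-u)\qquad(0\le x\le\infty). \tag{7}$$

In particular $\lambda u\le P$. Set $\kappa=\max(1,\lambda)$ and $n=P/\kappa$, so that $u\le n$ when $\lambda>1$. The bound $P-\pi(u)\le P$ proves the proposition if $n<15$, or if $\lambda>1$ and $u<1$. We exclude these cases.

Let $K\in\{\lfloor u\rfloor,\lfloor u\rfloor+1\}$ have mean $u$ and be independent of $z$. Put $Y_i=Y_{i,K}$ and $g_i=p_i-\lambda q_i$. Since $\sum_iEq_i(Y_i)=EK=u$,

$$P-\pi(u)=E\Delta,\qquad\Delta=\sum_i\big(g_i(t)-g_i(Y_i)\big).$$

Write $\nu(x)=\#\{j:U_j>x\}$. Subscripts $-i$ and $-ij$ indicate omitted observations.

**Step 1: the density near $t$.** Let $I=[t-1/\kappa,t+1/\kappa]\cap[0,\infty)$. From $S(t)=\lambda$ and $S'\le1$ we get $p(t+h)\ge Pe^{-\lambda h-h^2/2}$. The right side $y(x)$ of (7) is nonincreasing and satisfies $y'\ge-\lambda y$, so $p(t+h)\le Pe^{\lambda|h|}$. Therefore

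$$e^{-2\kappa|h|}\le p(t+h)/P\le e^{2\kappa|h|}\qquad(t+h\in I). \tag{8}$$

**Step 2: localization.** The Gaussian Mills bound gives $q_i(1-q_i)\le\sqrt{\pi/2}\,p_i$: bound $q_i(x)$ if $x\ge|\theta_i|$, and $1-q_i(x)$ otherwise. Hence $\operatorname{Var}\nu(x)\le\min(N(x),Cp(x))$. Using $u\le n$ when $\lambda>1$, and (7) when $\lambda\le1$, we obtain

$$\operatorname{Var}\nu(x)\le C(n+|N(x)-u|).$$

Let $M=\max(|N(Z_K)-u|,|N(Z_{K+1})-u|)$. Up to null events, $N(Z_k)>N(x)$ means $\nu(x)\le k-1$. Bernstein's inequality therefore gives

$$\mathbb P(M>y)\le Ce^{-y^2/(C(n+y))},\qquad EM^3\le Cn^{3/2}.$$

Let $\mathcal E=\{Z_K,Z_{K+1}\in I\}$. Off $\mathcal E$, (8) gives $M\ge e^{-2}n$. Always $\Delta\le P+\lambda(N(Z_{K+1})-u)\le\kappa(n+M)$. So

$$E\Delta1_{\mathcal E^c}\le C\kappa n^{-2}EM^3\le C\kappa/\sqrt n. \tag{9}$$

**Step 3: expansion.** Direct differentiation gives

$$g_i'=(\lambda-s_i)p_i,\qquad g_i''+\lambda g_i'=\big((s_i-\lambda)^2-s_i'\big)p_i\ge-p_i. \tag{10}$$

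Put $\omega_i=p_i(t)/P$ and $\sigma_i=s_i(t)$. By (7), $\sum_ig_i$ is maximal at $t$. Its first and second derivatives there give

$$\sum_i\omega_i\sigma_i=\lambda,\qquad\sum_i\omega_i(\sigma_i-\lambda)^2\le1. \tag{11}$$

Integrating (10) twice shows, for either sign of $h$, that

$$g_i(t)-g_i(t+h)\le P\omega_i(\sigma_i-\lambda)\psi(h)+\chi_i(h),$$

where

$$\psi(h)=\int_0^he^{-\lambda y}dy,\qquad\chi_i(h)=\int_0^h\!\!\int_0^ye^{\lambda(x-y)}p_i(t+x)\,dx\,dy.$$

Recall that $Y_i$ takes only the values $Z_K$ and $Z_{K+1}$. By the first identity in (11), on $\mathcal E$ we have $\Delta\le\Delta_1+\Delta_2$, where

$$\Delta_1=P\big[\psi(Z_K-t)-\psi(Z_{K+1}-t)\big]\sum_{i:\,U_i\ge Z_K}\omega_i(\lambda-\sigma_i),\qquad\Delta_2=\sum_i\chi_i(Y_i-t).$$

**Step 4: the term $\Delta_2$.** Let $t+h\in I$ and $y=|N(t+h)-u|$. By (8), $y\ge P|h|e^{-2\kappa|h|}$, so $\kappa|h|\le\min(1,e^2y/n)$ and

$$\sum_i\chi_i(h)\le\tfrac12Ph^2e^{3\kappa|h|}\le\frac{y^2}{2P}\Big(1+\frac{Cy}n\Big).$$

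Each $\chi_i$ is nonnegative and increases away from zero. Hence $\chi_i(Y_i-t)\le\chi_i((Z_K-t)\vee0)+\chi_i((Z_{K+1}-t)\wedge0)$. With $A_1=(u-N(Z_K))^+$ and $A_2=(N(Z_{K+1})-u)^+$, it follows that

$$E\Delta_21_{\mathcal E}\le\frac{EA_1^2+EA_2^2+C\sqrt n}{2P}.$$

For $\lambda\le1$ this is at most $C$, by Step 2.

For $\lambda>1$ we need the exact constant. Let $X$ be a sum of independent Bernoulli variables with mean $v$. For integers $j$,

$$\mathbb P(X\le j)\le\mathbb P(\mathrm{Poi}(v)\le j)\ \text{ if }j\le v-1,\qquad\mathbb P(X\le j)\ge\mathbb P(\mathrm{Poi}(v)\le j)\ \text{ if }j\ge v.$$

This is Hoeffding's binomial comparison [14, Theorem 4], after appending trials of probability zero and passing to the limit.

Let $k=\lfloor u\rfloor\ge1$, and let $\Gamma_j$ be the arrival times of a unit Poisson process. The comparison shows that $A_1$ is stochastically at most $2+(k-1-\Gamma_k)^+$, and $A_2$ is stochastically at most $2+(\Gamma_{k+2}-k-2)^+$. These are bounded by $2+(k-\Gamma_k)^+$ and $2+(\Gamma_k-k)^++(\Gamma_{k+2}-\Gamma_k)$. Since $\operatorname{Var}\Gamma_k=k$, we get $EA_1^2+EA_2^2\le k+C\sqrt k$. As $k\le n=P/\lambda$,

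$$E\Delta_21_{\mathcal E}\le\frac1{2\lambda}+\frac C{\lambda\sqrt n}\qquad(\lambda>1). \tag{12}$$

**Step 5: the term $\Delta_1$.** For any integer $m$,

$$(p-p_i)(x)\,\mathbb P(\nu_{-i}(x)=m)\le\sum_{j\ne i}p_j(x)\,\mathbb P\big(\nu_{-ij}(x)\in\{m-1,m\}\big).$$

The right side is a sum of at most two densities of order statistics of $U_{-i}$, so its integral is at most $2$. On $I$ we have $p-p_i\ge e^{-2}P-1\ge e^{-2}P/2$, because $P\ge15$. Thus $\int_I\mathbb P(\nu_{-i}(x)=m)dx\le C/P$, and

$$E\big[(Z_K-Z_{K+1})1\{U_i\ge Z_K\}1_{\mathcal E}\big]\le\int_Iq_i(x)\,\mathbb P(\nu_{-i}(x)=K-1)\,dx\le\frac{Cq_i(\min I)}P.$$

Since $\psi'\le e$ on $I-t$,

$$E\Delta_11_{\mathcal E}\le C\sum_i\omega_i(\lambda-\sigma_i)^+q_i(\min I). \tag{13}$$

For $\lambda\le4$, this is at most $C$ by (11).

Suppose $\lambda>4$. Then $t\ge\lambda>4$ and $\sigma_i\le t-|\theta_i|+1$, so $q_i(\min I)\le2\bar\Phi(\sigma_i-2)$. Define

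$$B(y)=\int_0^\infty e^{-\lambda h-h^2/2}\big(e^{(\lambda-y)h}-1-(\lambda-y)h\big)dh\ge0.$$

From $s_i'\le1$ we get $q_i(t)\ge p_i(t)\int_0^\infty e^{-\sigma_ih-h^2/2}dh$. Together with (11), this gives

$$\sum_i\omega_iB(\sigma_i)\le\frac uP-\int_0^\infty e^{-\lambda h-h^2/2}dh\le\frac1\lambda-\Big(\frac1\lambda-\frac1{\lambda^3}\Big)=\lambda^{-3}.$$

If $y\le\lambda/4$, restricting the integral to $[1,2]$ gives $B(y)\ge\min(e^{-y},e^{-2y})/C$. Hence $(\lambda-y)\bar\Phi(y-2)\le\lambda(1+|y|)\bar\Phi(y-2)\le C\lambda B(y)$. If $y>\lambda/4$, then $(\lambda-y)^+\bar\Phi(y-2)\le C\lambda^{-2}$. So (13) is at most $C/\kappa^2$ in all cases.

Adding this to (9) and the bounds of Step 4 completes the proof. For $\lambda>1$ we use $\lambda/\sqrt n=P/n^{3/2}\le CP/(1+u)^{3/2}$. □

### B Proof of Theorem 4.5

Put $b=1-a$. Expectations now include $\theta$. The $z_i$ are independent $\mathcal N(0,1/a)$ variables, and $\theta_i\mid z\sim\mathcal N(bz_i,b)$. Let $\bar p$ be the density of $U_1$, and let $\bar N(x)=d\,\mathbb P(U_1>x)$.

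**Step 1: SOWL.** The weights $(ad,0,\dots,0)$ give $\Omega_{\mathcal S}=\sqrt{ad}\,\|\cdot\|$. Its estimate satisfies $\|\hat w-bz\|\le\big|a\|z\|-\sqrt{ad}\big|$. Therefore

$$E\beta^*_{\mathcal S}\le bd+aE(\chi_d-\sqrt d)^2\le bd+2. \tag{14}$$

**Step 2: knowing $\theta$ helps a separable rule by only $O(1)$.** We claim that for $d\ge2$,

$$E\int(S(x)-ax)^2p(x)\,dx\le C_a, \tag{15}$$

where $C_a$ depends only on $a$.

Fix $x$ and let $\zeta_i=s_i(x)-ax$. The integrand is $(\sum_ip_i\zeta_i)^2/p$. The terms $p_i\zeta_i$ are independent with mean $-\bar p'-ax\bar p=0$. Also $\zeta_1=E[\operatorname{sign}(z_1)(bz_1-\theta_1)\mid\theta_1,U_1=x]$, so Jensen's inequality gives $Ep_1\zeta_1^2\le b\bar p$.

The event $p\ge(d-1)\bar p/2$ contributes at most $4E[p_1^2\zeta_1^2]/\bar p$. On its complement, Cauchy–Schwarz bounds the integrand by

$$\sum_ip_i\zeta_i^2\,1\{p-p_i<(d-1)\bar p/2\}.$$

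By independence and Chebyshev's inequality, this has mean at most $8E[p_1^2]/\bar p$.

It remains to see that $\int E[p_1^2(1+\zeta_1^2)]/\bar p<\infty$. We have $|\zeta_1|\le x+|\theta_1|$. The Gaussian exponents that occur are the negatives of $(1-\frac a2)x^2\pm2x\theta_1+(1+\frac a{2b})\theta_1^2$. These forms are positive definite, with determinant $a^2/(4b)$. This proves (15).

Choose OWL weights $c(\theta)$ with risk at most $\beta^*_{\mathcal O}(\theta)+1$, measurably from a countable dense set. Let $\hat w=\Pi_{\mathcal C}(Z-c)$, $\rho=Z-\hat w$ and $D=E\|\rho-aZ\|^2$. The rule $f(x)=ax$ has average risk $bd$. Theorem 3.3(2), (4), (15) and the triangle inequality give

$$E\beta^*_{\mathcal O}\ge bd-C_a-1+\big((\sqrt D-\sqrt{C_a})^+\big)^2.$$

In view of (14), it suffices to prove $D\ge(\frac a2-o(1))\log\log d$.

**Step 3: fluctuations in a window of ranks.** Take any sequence of integers $k=k_d\in[\sqrt d,d/\log d]$ and a fixed $\delta\in(0,1)$. Set

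$$k'=\lfloor(1+\delta)k\rfloor,\quad I=\{k+1,\dots,k'\},\quad t_j=\bar N^{-1}(j),\quad\tau=\big(2ak\log(d/k)\big)^{-1/2}.$$

The Mills ratio gives, uniformly where $k/2\le\bar N\le3k$,

$$-\bar N'=(1+o(1))\,\bar N/(\tau\sqrt k). \tag{16}$$

The variables $\bar N(U_i)/d$ are independent and uniform. Since $k\to\infty$ and $k/d\to0$, their tail empirical process

$$\alpha(y)=\big(\#\{i:\bar N(U_i)\le ky\}-ky\big)/\sqrt k$$

converges weakly on $[0,3]$ to standard Brownian motion [15, Theorem 9.1]. We have $\alpha(\bar N(Z_j)/k)=(j-\bar N(Z_j))/\sqrt k$. By (16) and the mean value theorem, uniformly in $j\in I$,

$$(Z_j-t_j)/\tau=(k/j)\,\alpha(j/k)+o_{\mathbb P}(1).$$

Put $\xi=\alpha(1)$. Given $\gamma>0$, we can therefore fix $\delta$ small and $\Lambda$ large so that

$$\mathcal E=\Big\{|\xi|\le\Lambda,\ \max_{j\in I}|(Z_j-t_j)/\tau-\xi|\le\gamma\Big\}$$

has probability at least $1-\gamma$ for large $d$.

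Given $\theta$, the count defining $\xi$ is a sum of independent Bernoulli variables with variance $V=\sum_iq_i(t_k)(1-q_i(t_k))$. The quantity $Eq_1(t)^2$ is the probability that both coordinates of a Gaussian pair with correlation $b<1$ exceed $t$ in magnitude. It is thus $o(Eq_1(t))$ as $t\to\infty$. Hence $EV\sim k$, while $\operatorname{Var}V\le k$, so $V/k\to1$ in probability.

Apply the Berry–Esseen theorem given $\theta$. A centered interval has the largest normal probability among intervals of its length, so for any functions $\ell_d(\theta)$ and $y>0$,

$$\limsup_d\ \mathbb P(|\xi-\ell_d(\theta)|\le y)\le1-2\bar\Phi(y). \tag{17}$$

**Step 4: OWL cannot follow $\xi$.** Define $T\ge0$ by $\sum_{j\in I}(\rho_j-aZ_j)^2=a^2\tau^2|I|T^2$. Fix $y>0$ and work on $\mathcal E\cap\{T\le y\}$. With constants depending only on $a,\gamma,\delta,\Lambda,y$,

$$\sum_{j\in I}(\rho_j-at_j)^2+\sum_{j\in I}(\hat w_j-bt_j)^2=O(\tau^2k). \tag{18}$$

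Let $A$ and $A'$ be the first and last $m=\lceil k^{3/4}\rceil$ indices of $I$. By (16), $t_j-t_{j+1}\ge\tau/(3\sqrt k)$ on $I$. If $\hat w$ were constant on $A$ or on $A'$, the second sum in (18) would be at least a constant times $\tau^2m^3/k\ge\tau^2k^{5/4}$. For large $d$, each of $A$ and $A'$ therefore contains an index with $\hat w_j>\hat w_{j+1}$.

Put $Q_j=\sum_{l\le j}(\rho_l-at_l)$ and $L_j=\sum_{l\le j}(c_l-at_l)$. The optimality conditions for projection onto $\mathcal C$ give $Q_j\le L_j$, with equality when $\hat w_j>\hat w_{j+1}$. Hence $\min_AQ\le\min_AL\le\max_AQ$. By (18) and Cauchy–Schwarz,

$$|Q_k-\min_AL|\le\sum_{j\in A}|\rho_j-at_j|=O(\tau\sqrt{mk})=o(\tau k).$$

Likewise $|Q_{k'}-\min_{A'}L|=o(\tau k)$. The number $\ell_d=(\min_{A'}L-\min_AL)/(a\tau|I|)$ depends only on $\theta$, and

$$T\ge\Big|\frac{Q_{k'}-Q_k}{a\tau|I|}-\frac1{|I|}\sum_{j\in I}\frac{Z_j-t_j}\tau\Big|\ge|\ell_d-\xi|-\gamma-o(1).$$

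By (17), $\liminf\mathbb P(T>y)\ge2\bar\Phi(y+\gamma)-\gamma$. Fatou's lemma gives

$$\liminf ET^2\ge\int_0^\infty2y\big(2\bar\Phi(y+\gamma)-\gamma\big)^+dy,$$

and the right side tends to $1$ as $\gamma\to0$.

**Step 5: summation.** The sequence $k_d$ was arbitrary, and the choice of $\delta$ did not depend on it. So for each $\epsilon>0$ there is $\delta$ such that, for large $d$ and all $k\in[\sqrt d,d/\log d]$,

$$E\sum_{j\in I}(\rho_j-aZ_j)^2\ge(1-\epsilon)\frac{a|I|}{2k\log(d/k)}.$$

Sum over consecutive windows. Since $1/(x\log(d/x))$ decreases on this range,

$$D\ge(1-\epsilon)\frac a2\int_{\lceil\sqrt d\rceil}^{d/\log d}\frac{dx}{x\log(d/x)}=(1-\epsilon-o(1))\,\frac a2\log\log d.\qquad\square$$

### C Proof of Theorem 5.2

Let $L=\lfloor d^{1/5}\rfloor$, $n=d/L\ge L^4$ and $a=1/(1+L^2)$. Let $\theta_i$ be the $(i-\frac12)/d$ quantile of $\Theta\sim\mathcal N(0,L^2)$. Each unit interval contains $O(n)$ of the $\theta_i$. Comparing each term with its average over a quantile bin gives

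$$\Big|\sum_ih(\theta_i)-d\,Eh(\Theta)\Big|\le\mathrm{TV}(h), \tag{19}$$

where TV denotes total variation. Define $\bar p$ and $\bar N$ as in Supplement B, with this value of $a$.

**Step 1: the separable optimum.** By (19), $N$ and its first three derivatives differ from those of $\bar N$ by $O(1)$, uniformly. On $[0,4L]$ we have $d\bar p\asymp n$, and hence $S'=a+O(1/n)\in[a/2,2a]$.

Fix $t\in(0,L]$ and put $\lambda=S(t)\in[0,2aL]$. The function $g=p-\lambda N$ is maximized over $[0,4L]$ at $t$. It differs by $O(1)$ from $d\bar p-\lambda\bar N$, whose derivative is at most $-aL\,d\bar p$ on $[3L,\infty)$. For $x\ge4L$, we get $g(x)\le g(3L)-n/C+C\le g(t)$. So $g$ has its global maximum at $t$, which means $t\in\mathcal T$. Thus $f^*=S$ on $[0,L]$, where $S=O(1/L)$.

**Step 2: the penalty.** Fix a smooth nonzero function $\varphi\ge0$ supported in $(0,1)$. Taylor's formula and nonnegativity give $\varphi'^2\le C\varphi$. For integers $L/2\le j<L$, define

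$$\varphi_j(x)=\varphi(|x|-j),\qquad\Psi_j=\varphi_j*\phi,\qquad T_j(z)=n^{-1/2}\sum_i\big(\varphi_j(z_i)-\Psi_j(\theta_i)\big).$$

Since $\sum_i\Psi_j(\theta_i)=O(n)$, we have $ET_j=0$, $ET_j^4\le C$, and $\|\nabla T_j\|^2\le C(1+|T_j|)$ everywhere. At each $z$, the gradients $\nabla T_j$ have disjoint supports.

For a constant $B\ge1$, let $H$ be smooth with $0\le H''\le1$, $H'(x)=x$ on $[-B,B]$, and $H''=0$ outside $[-2B,2B]$. For a constant $\tau>0$, set

$$F(z)=\sum_i\int_0^{|z_i|}f^*+\tau\sum_jH(T_j(z)).$$

The Hessian of the second sum involves only coordinates with $|z_i|\le L$, on which the Hessian of the first is diagonal with entries in $[a/2,2a]$. It consists of a diagonal part of norm at most $C\tau B/\sqrt n\le C\tau Ba$, and a positive semidefinite part of norm at most $C\tau B$. If $\tau B$ is small enough, then $0\preceq\nabla^2F\preceq I_d$ almost everywhere. By [6], $\nabla F$ is the residual of a penalty $\Omega$, which is symmetric because $F$ is.

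**Step 3: its risk.** Extend $S$ as an odd function, and put $G_j=n^{-1/2}\sum_i(\varepsilon_i-S(z_i))\varphi_j'(z_i)$. Expanding $\|\varepsilon-\nabla F\|^2$ gives

$$\beta_\Omega-\beta^*_{\rm sep}\le-2\tau\sum_jE[H'(T_j)G_j]+C\tau^2B^2L. \tag{20}$$

By the definition of $S$, $\sum_iE[(\varepsilon_i-S(z_i))h(z_i)]=0$ for every bounded odd $h$. Taking $h=\varphi_j'$ gives $EG_j=0$, and summing variances then gives $EG_j^2\le C$. Taking $h=\varphi_j\varphi_j'$, and using independence and Stein's identity, gives

$$E[T_jG_j]=-\frac1n\sum_i\Psi_j(\theta_i)\big(\Psi_j''(\theta_i)+O(1/L)\big).$$

By (19) and integration by parts, this equals $L\,E\Psi_j'(\Theta)^2+O(1/L)$. Near $j$, the density of $\Theta$ is at least $1/(CL)$, and $\Psi_j'(j+\cdot)$ converges locally uniformly to the nonzero function $(\varphi*\phi)'$. Hence $E[T_jG_j]\ge\gamma_0$ for large $d$, with an absolute constant $\gamma_0>0$.

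Since $|x-H'(x)|\le x^2/B$, Cauchy–Schwarz gives $E[H'(T_j)G_j]\ge\gamma_0-C/B$. Fix $B$ large, then $\tau$ small. The right side of (20) is then at most $-L/C$. □
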